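# Estimating the Distance to Monotonicity Is as Hard as Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Active *error estimation* asks for the error of the best hypothesis in a class, and active *local learning* asks for the value of a near-optimal hypothesis at one point. Both aim to use far fewer labels than learning does. We show that for monotone functions on $[0,1]^d$ there is essentially no saving. For every fixed $d\ge4$, both tasks require $\epsilon^{-d+o(1)}$ labels at additive accuracy $\epsilon$, which is the number that empirical risk minimization uses to learn the whole function. The lower bound holds for the uniform distribution, deterministic Boolean labels and adaptive membership queries. It determines the exponent of additive distance approximation for monotonicity on grids of fixed dimension $d\ge4$, where the best lower bound known to us was $\Omega(\epsilon^{-2})$.

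For arbitrary known distributions, we show that no polynomial in $1/\epsilon$ suffices, already in four dimensions. For Lipschitz regression under the uniform distribution, we obtain a lower bound of $\epsilon^{-d/2+o(1)}$. The main tool is a secret sharing scheme with almost linear privacy whose secret is determined by coarse estimates of two minimum cut values.

## 1 Introduction

Suppose that labels are expensive, and that before paying for a full training set we want to know whether a given model class fits the data. The answer is a single number, so one may hope that it costs much less than a model. For unions of intervals this is true (Blum and Hu, 2018). Backurs, Blum and Gupta (2020) proved it for $L$-Lipschitz functions, with a number of labels that does not depend on $L$. They also showed how to evaluate one near-optimal Lipschitz function at any requested point at a similar cost.

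Their method cuts the domain into boxes and learns separately in each box. This leaves two questions. The first is the one they end with: what happens for other classes? Monotone functions are the natural test, because the constraint links points at every distance. The second is whether one must learn at all. Learning in a box costs $\epsilon^{-\Theta(d)}$ labels, while estimating the error of a fixed function costs $O(\epsilon^{-2})$ in any dimension. The optimal error is the value of a linear program and is very stable under changes to the labels. Could adaptive queries estimate it with an exponent that does not grow with $d$?

We show that for monotone functions in dimension at least four they cannot improve the exponent at all. An algorithm that may request any label, and has to output only one number, needs essentially as many labels as a passive learner.

The usual lower bounds for estimating functionals use the fact that random samples rarely land close together. That argument fails when the algorithm chooses its queries. We instead make the regression problem perform a computation. The labels encode shares of a secret bit, and the monotonicity constraints decode it.

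Section 2 summarizes the results and Section 3 discusses earlier work. Section 4 proves the bounds for monotone functions from three lemmas, which are proved in the appendices. Section 5 treats Lipschitz functions, and Section 6 lists open problems.

## 2 Our Results

Fix $d\ge4$ and let the marginal distribution be uniform on $[0,1]^d$. It is known that $O(\epsilon^{-d}\log(1/\epsilon))$ random examples suffice to learn monotone functions agnostically (Proposition 1). We show (Theorem 5) that for every $\delta>0$, error estimation and local learning each require $\Omega(\epsilon^{-d+\delta})$ adaptive queries. The same bound holds for approximating the distance of $y:[n]^d\to\{0,1\}$ to monotonicity, once $n$ is large in terms of $\epsilon$.

The theorem holds for the order defined by any closed convex pointed cone with nonempty interior. It therefore also covers classifiers whose decision boundary is the graph of a Lipschitz function.

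If the marginal is arbitrary but known, the label complexity is not $O(\epsilon^{-C})$ for any $C$ (Theorem 6). For the Lipschitz class of Backurs, Blum and Gupta, the exponent of $1/\epsilon$ must be linear in $d$ even under the uniform marginal (Theorem 7).

The proof is a recursion that divides a cube into about $M^d$ subcubes, arranged in $M$ thin bands. Each band encodes a minimum cut problem whose inputs are the optimal errors of its subcubes. Its value depends on a hidden bit almost as strongly as a sum of $M^{d-1}$ agreeing inputs would. Yet an algorithm learns nothing about the bit until it has solved $M^{d-1-o(1)}$ subcubes. An optimal decision boundary runs through the best band, which costs another factor of about $M$ to find. Each level thus divides the accuracy by about $M$ and multiplies the number of queries by about $M^d$.

The constants depend on $d$ and $\delta$, so the results do not address constant $\epsilon$ with growing $d$. The proof does not cover $d=3$.

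## 3 Related Work

**Error Estimation and Local Learning.** Active testing is due to Balcan, Blais, Blum and Yang (2012), and its tolerant version to Blum and Hu (2018). Kong and Valiant (2018) estimate the error of the best linear predictor from fewer samples than learning needs. In dimension $d$, Backurs, Blum and Gupta (2020) use $\tilde O(\epsilon^{-2d-2})$ labels for local learning of Lipschitz functions and $\tilde O(\epsilon^{-2d-4})$ for error estimation. They prove no lower bounds.

**Property Testing.** Distance approximation was introduced by Parnas, Ron and Rubinfeld (2006). For monotonicity on grids, the closest work is that of Fattal and Ron (2010); see also Berman, Raskhodnikova and Yaroslavtsev (2014). The algorithms there that are efficient in $d$ incur a multiplicative error, which our bound does not rule out. Pallavoor, Raskhodnikova and Waingarten (2022) and Chen, De, Li, Nadimpalli and Servedio (2024) prove strong lower bounds for tolerant testing. Those bounds concern nonadaptive algorithms on hypercubes of growing dimension.

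**Local Computation Algorithms.** Local correction of monotone and Lipschitz functions is studied by Saks and Seshadhri (2010), Lange, Rubinfeld and Vasilyan (2022), and Lange, Linder, Raskhodnikova and Vasilyan (2023). Behnezhad, Roghani and Rubinstein (2023) prove a $\Delta^{\Omega(1/\epsilon)}$ lower bound for estimating matching size in an unknown graph of degree $\Delta\ge\log^4n$. They also multiply hardness across levels. A tight exponent in our setting needs a known constraint graph and hardness almost linear in the number of inputs.

**Statistics.** The rate $m^{-1/d}$ for monotone classes is well known (Dudley, 1999; Han, Wang, Chatterjee and Samworth, 2019). Liang (2019) and Niles-Weed and Rigollet (2022) show that estimating a Wasserstein distance from independent samples is nearly as hard as estimating the measures.

**Techniques We Borrow.** Secret sharing with restricted reconstruction is studied by Bogdanov, Ishai, Viola and Williamson (2016). We use moment matching as in Lepski, Nemirovski and Spokoiny (1999), and parities on expanders as in Bogdanov, Obata and Trevisan (2002). The simulators of Lemma 2 are a form of the conflict complexity of Gavinsky, Lee, Santha and Sanyal (2019). The link between cuts and upward closed sets goes back to Picard (1976), and the doubling of signed variables to Hammer, Hansen and Simeone (1984).

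## 4 Monotone Functions

### 4.1 Problem Setup

Let $\mathcal K\subset\mathbb R^d$ be a closed convex pointed cone with nonempty interior, such as the nonnegative orthant. We say that $x'$ is *above* $x$ if $x'-x\in\mathcal K$, and *strictly above* $x$ if $x'-x$ is in the interior of $\mathcal K$. An *upset* is a set that contains every point above any of its points. Fix an interior vector $e$ of $\mathcal K$ and a linear *height* function $h$ that is positive on $\mathcal K\setminus\{0\}$, with $h(e)=1$.

Let $\mathcal M$ be the class of order-preserving functions $f:[0,1]^d\to[0,1]$. For labels $y:[0,1]^d\to\{0,1\}$ and the uniform marginal, put

$$\mathrm{err}(f)=\int|y-f|=\int y-\int(2y-1)f,\qquad \mathrm{opt}=\inf_{f\in\mathcal M}\mathrm{err}(f).\tag{1}$$

Every $f\in\mathcal M$ is an average of indicators of upsets. Hence opt is also the distance from $y$ to the monotone Boolean functions.

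Algorithms may be randomized and may query $y$ adaptively at any points. The marginal is known, so this includes active access to an unlabeled pool of any size.

**Error Estimation.** Output a number within $\epsilon$ of opt, with probability at least $2/3$.

**Local Learning.** Given $x$, output $\tilde f(x)$, where $\tilde f$ depends on the labels and the random seed but not on $x$. With probability at least $2/3$, we require $\tilde f\in\mathcal M$ and $\mathrm{err}(\tilde f)\le\mathrm{opt}+\epsilon$. The cost is the number of labels used for one $x$, including any preprocessing.

### 4.2 Guarantees for Empirical Risk Minimization

We include the standard upper bound for comparison.

**Proposition 1.** *For fixed $d\ge3$, both tasks can be solved with $O(\epsilon^{-d}\log(1/\epsilon))$ random labeled examples.*

*Proof.* Draw $CJ2^{Jd}$ examples for a large constant $C$. By Bernstein's inequality, the following holds with probability at least $2/3$. For every dyadic cube $Q$ of side $2^{-j}$ with $j\le J$, the empirical means of $1_Q$ and $(2y-1)1_Q$ are accurate to $2^{-(j+J)d/2}$.

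The boundary of an upset is a Lipschitz graph, so it meets $O(2^{j(d-1)})$ cubes of side $2^{-j}$. The upset is therefore a disjoint union of $O(2^{j(d-1)})$ cubes for each $j\le J$, and a remainder covered by $O(2^{J(d-1)})$ cubes of side $2^{-J}$. Its empirical error is accurate to

$$O\Big(\sum_{j\le J}2^{j(d-1)}2^{-(j+J)d/2}+2^{-J}\Big)=O(2^{-J}).$$

By averaging, the same holds for all of $\mathcal M$. Take $2^{-J}$ to be a small multiple of $\epsilon$ and minimize the empirical error. ∎

### 4.3 Lower Bounds for Error Estimation and Local Learning

We first state the three lemmas, then describe the hard instances, and then prove the theorem.

A *scheme* with $N$ shares is a pair of distributions $\mu_{+1},\mu_{-1}$ on $\{\pm1\}^N$. To *share* a secret $s\in\{\pm1\}$ is to draw $a\sim\mu_s$. The scheme is *$K$-private* if any set of at most $K$ shares has the same distribution for both secrets.

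A *simulator* answers adaptive queries to the shares with exactly the law they would have under $\mu_s$. It does not see $s$ until it chooses to *open* the secret. A scheme is *$q$-hard* if it has a simulator such that, against every query strategy,

$$\Pr[\text{the simulator opens}]\le\frac{\mathbb E[\text{number of queries}]}{q}.$$

Here the interaction stops at the query that causes the opening, if there is one. The first lemma says that hardness multiplies under composition.

**Lemma 2.**

1. *A $K$-private scheme is $K$-hard. The scheme whose only share is $s$ is $1$-hard.*
2. *The scheme that writes $s$ in a uniformly random one of $M$ positions, and $-1$ elsewhere, is $M/2$-hard.*
3. *Take a fixed list of shares of a $q_1$-hard scheme, allowing repetitions and negations. Share each entry independently with a $q_2$-hard scheme. The resulting scheme is $q_1q_2$-hard.*
4. *An algorithm that recovers each secret of a $q$-hard scheme with probability at least $0.6$ makes at least $q/5$ queries.*

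A *cut function* on a finite set $V$ is a function on $\{0,1\}^V$ of the form

$$H(z)=\sum_v r_vz_v-\sum_{\{u,v\}}w_{uv}|z_u-z_v|,\qquad w_{uv}\ge0.$$

Write $\|H\|=\sum|r_v|+\sum w_{uv}$. The second lemma is the core of the paper. It gives two cut problems with $N'$ inputs, each of which can change a value by only a constant. The difference of their values reveals the secret with a margin almost as large as $N'$.

**Lemma 3.** *For every $\delta>0$ there are arbitrarily large $N$ for which the following objects exist:*

- *an $N^{1-\delta}$-private scheme with $N$ shares;*
- *a list $\ell_1(a),\dots,\ell_{N'}(a)$ of shares and negated shares, with $2N\le N'\le4N^{1+\delta}$;*
- *a finite set $V$, nodes $v(1),\dots,v(N')\in V$, and cut functions $H_{+1},H_{-1}$ on $V$.*

*They have the property that the functions*

$$W_\tau(t)=\max_{z\in\{0,1\}^V}\Big[\sum_{j=1}^{N'}t_jz_{v(j)}+H_\tau(z)\Big]$$

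*satisfy $W_{+1}(\ell(a))-W_{-1}(\ell(a))=2Ns$ for every $a$ in the support of $\mu_s$.*

For a step function $\phi$ supported in the unit cube, define $\mathrm{val}(\phi)=\sup_A\int_A\phi$, where $A$ ranges over upsets. This is nonnegative. The third lemma realizes a maximum of $M$ cut problems as such a value. It is the only place where $d\ge4$ is essential.

**Lemma 4.** *Let $d\ge4$. There is a constant $C_0\ge2$, depending only on $\mathcal K$, with the following property. Fix an integer $M$, a finite set $V$, and nodes $v(1),\dots,v(P)\in V$ with $P\le M^{d-1}$. Then there are a constant $C_1$ and disjoint cubes $Q_{m,j}\subset[0,1]^d$ of side $1/(C_0M)$, for $m\le M$ and $j\le P$, such that the following holds.*

*For every cut function $H$ on $V$ and every $u\ge0$, there is a step function $\psi$ that vanishes on these cubes, with $\int\psi=0$ and $\|\psi\|_\infty\le C_1(u+\|H\|)$, for which*

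$$\mathrm{val}\Big(\psi+\sum_{m,j}\phi_{m,j}\Big)=\max_{m\le M}\ \max_{z\in\{0,1\}^V}\Big[\sum_j\mathrm{val}(\phi_{m,j})\,z_{v(j)}+H(z)\Big]$$

*whenever each $\phi_{m,j}$ is supported in $Q_{m,j}$, has integral zero, and has value at most $u$.*

The constant $C_1$ may depend on $M$ and $V$ in any way. It will not compound over the recursion.

**The hard instances.** Fix a small $\delta>0$ and take a large $N$ from Lemma 3. Set

$$\eta=\frac N{2N'},\qquad p=\lceil\log_2N\rceil,\qquad R=\big\lceil4096\,p\,(N'/N)^4\big\rceil,\qquad M=\big\lceil(RN')^{1/(d-1)}\big\rceil.$$

For large $N$ we have $RN'\le N^{1+6\delta}$ and $M\le N$. Apply Lemma 4 to $R$ disjoint copies of $V$, with $P=RN'$. Index the cubes as $Q_{m,r,j}$ with $m\le M$, $r\le R$ and $j\le N'$. Each has volume $\rho=(C_0M)^{-d}$.

Algorithm 1 generates a random step function of integral zero. It uses deterministic numbers $c_k,\Delta_k$ and signs $\tau_k$, which we choose by induction in the proof below. Let $u_k$ be the largest possible value of a level-$k$ instance.

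> **Algorithm 1: Instance$(k,s)$**
>
> 1. If $k=0$, use two fixed cubes of equal volume such that no point of one is comparable to a point of the other. If $s=+1$, output the function equal to $1$ on the first and $-1$ on the second. If $s=-1$, output zero.
> 2. Otherwise, set one uniformly random bit among $s_1,\dots,s_M$ to $s$ and the others to $-1$.
> 3. For each $m\le M$ and $r\le R$, independently share $\tau_ks_m$ by Lemma 3, obtaining $a^{m,r}$.
> 4. In each cube $Q_{m,r,j}$, place an independent copy of Instance$(k-1,\ell_j(a^{m,r}))$ with its domain rescaled to that cube.
> 5. Output the sum of these copies and the function $\psi$ of Lemma 4 for $u=\rho u_{k-1}$ and
> $$H(z)=\rho\sum_{r\le R}\Big[\Delta_{k-1}H_{\tau_k}(z^r)-c_{k-1}\sum_jz^r_{v(j)}\Big].$$

The bits passed to the level-$0$ calls form a scheme for $s$. The function $\psi$ does not depend on them, so the output at any one point depends on at most one of these bits.

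**Theorem 5.** *Fix $d\ge4$, a cone $\mathcal K$ and $\delta'>0$. Under the uniform marginal, error estimation and local learning for $\mathcal M$ each require $\Omega(\epsilon^{-d+\delta'})$ queries.*

*Proof.* **The value reveals the secret.** Let $X_k$ be the value of Instance$(k,s)$. We choose $c_k\ge0$ and $\Delta_k>0$ so that, for both $s$,

$$\|X_k-c_k-s\Delta_k\|_p\le\eta\Delta_k,\tag{2}$$

where $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. For $k=0$, take $c_0=\Delta_0=u_0/2$.

Suppose that (2) holds at level $k-1$. Share a bit $\sigma$ by Lemma 3, obtaining $a$. Generate a level-$(k-1)$ instance for each $\ell_j(a)$, and write its value as $c_{k-1}+t_j\Delta_{k-1}$. Then $\|t_j-\ell_j(a)\|_p\le\eta$.

Let $F(\tau,\sigma)=\mathbb E\,W_\tau(t)$. Since $W_\tau$ is $1$-Lipschitz in the $\ell_1$ norm, Lemma 3 gives

$$|F(+1,\sigma)-F(-1,\sigma)-2N\sigma|\le2\eta N'=N.$$

Hence $\sum_\tau[F(\tau,\tau)-F(\tau,-\tau)]\ge2N$. Choose $\tau_k$ to be a sign whose term is at least $N$, and put $F_s=F(\tau_k,\tau_ks)\ge0$. We also have $\|W_{\tau_k}(t)-W_{\tau_k}(0)\|_p\le2N'$, so

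$$N\le F_{+1}-F_{-1}\le4N',\qquad\|W_{\tau_k}(t)-\mathbb E\,W_{\tau_k}(t)\|_p\le4N'.\tag{3}$$

Define $c_k$ and $\Delta_k$ by $c_k+s\Delta_k=\rho\Delta_{k-1}RF_s$ for $s=\pm1$.

By Lemma 4,

$$X_k=\rho\Delta_{k-1}\max_{m\le M}\sum_{r\le R}Y_{m,r}.$$

Conditionally on $s_1,\dots,s_M$, the $Y_{m,r}$ are independent and distributed as $W_{\tau_k}(t)$ with $\sigma=\tau_ks_m$. Symmetrization and Khintchine's inequality give $\|\sum_rZ_r\|_p\le2\sqrt{p\sum_r\|Z_r\|_p^2}$ for independent centered variables. Thus

$$\Big\|\sum_rY_{m,r}-RF_{s_m}\Big\|_p\le8N'\sqrt{pR}.$$

Taking a maximum over $m$ costs a factor $M^{1/p}\le2$, and $\max_mF_{s_m}=F_s$. Our choice of $R$ gives $16N'\sqrt{pR}\le\eta RN/2$. Together with (3), this proves (2).

**The instances are bounded.** Let $\theta=2\rho RN'$, which is at most $1$. By (3),

$$\Big(\frac{\theta}{16N^\delta}\Big)^k\Delta_0\le\Delta_k\le\theta^k\Delta_0.\tag{4}$$

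From here on, constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $N$ but not on $k$. Since $c_{k-1}\ge0$, Lemma 4 gives

$$u_k\le\rho R\big(N'u_{k-1}+\Delta_{k-1}\|H_{\tau_k}\|\big)\le\tfrac\theta2u_{k-1}+O(\theta^k).$$

So $u_k=O(\theta^k)$. The number $c_k+\Delta_k$ is the conditional mean of one term in the maximum that gives $X_k$, so it is at most $u_k$. The function $\psi$ at level $k$ is therefore $O(\theta^k)$. It vanishes on the subcubes, and rescaling a domain does not change a supremum norm. Hence a single constant $C_*$ bounds every $c_k$ and the supremum norm of every instance.

**The labels.** Fix cubes $Q,Q'\subset[0,1]^d$ of equal volume $v_0$, with every point of $Q'$ strictly above every point of $Q$. Let $C_*\Phi$ be a rescaled level-$k$ instance on $Q$, the constant $-c_k$ on $Q'$, and zero elsewhere. Then $|\Phi|\le1$, and $\int\Phi$ does not depend on the hidden bits.

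Put $G=v_0(X_k-c_k)/C_*$. For $f\in\mathcal M$, let $\bar f$ be its average on $Q'$. Since $\sup_Qf\le\bar f$, integrating over the level sets of $f$ gives

$$\int\Phi f\le G\bar f,\qquad\sup_{f\in\mathcal M}\int\Phi f=\max(G,0).\tag{5}$$

The supremum is approached by the empty set or by an upset that contains $Q'$ and is nearly optimal on $Q$.

Choose the largest $k$ with $v_0\Delta_k/C_*\ge80\epsilon$. By (2) and Markov's inequality,

$$\Pr[sG\ge40\epsilon]\ge1-(2\eta)^p\ge1-2^{-p}\ge0.99.\tag{6}$$

For a large number $\omega$, set $y(x)=1$ if the fractional part of $\omega h(x)$ is less than $(1+\Phi(x))/2$, and $y(x)=0$ otherwise. On a line parallel to $e$, an upset is an interval and $\Phi$ has a bounded number of jumps. So $\int(2y-1-\Phi)f\to0$ as $\omega\to\infty$, uniformly over $f\in\mathcal M$ and over the hidden bits. Fix $\omega$ so that this error is at most $\epsilon/2$. Each label depends on at most one hidden bit.

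**Error Estimation.** By (1) and (5), opt is within $\epsilon$ of $(1+\int\Phi)/2-\max(G,0)$. On the event in (6), an $\epsilon$-accurate estimate therefore determines $s$. The success probability is at least $0.99\cdot\frac23>0.6$.

**Local Learning.** An $\epsilon$-optimal $\tilde f$ satisfies $\int\Phi\tilde f\ge\max(G,0)-2\epsilon$. On the event in (6), inequality (5) shows that its average on $Q'$ is at least $0.95$ if $s=+1$, and at most $0.05$ if $s=-1$. Query a uniform point $x\in Q'$ and guess $+1$ with probability $\tilde f(x)$. The success probability is at least $0.99\cdot\frac23\cdot0.95>0.6$.

**Label Query Complexity.** By Lemma 2, either algorithm makes at least $\frac15(MN^{1-\delta}/2)^k$ queries. Our parameters satisfy

$$N\le M^{d-1},\qquad(M/2)^{d-1}\le RN'\le N^{1+6\delta}.$$

In particular $\theta\ge c/M$, where $c$ depends only on $\mathcal K$. If $N$ was chosen large enough, then

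$$\frac{MN^{1-\delta}}2\ge M^{d-7d\delta},\qquad\frac\theta{16N^\delta}\ge M^{-1-d\delta}.$$

By (4) and the maximality of $k$, we have $M^{k(1+d\delta)}=\Omega(1/\epsilon)$. The number of queries is thus $\Omega\big(\epsilon^{-d(1-7\delta)/(1+d\delta)}\big)$. Taking $\delta$ small proves the theorem. ∎

For the orthant order, the theorem transfers to the grid $[n]^d$. Our labels are constant on each of finitely many polytopes. Replacing them by their values at the centers of the grid cells changes a set whose measure tends to zero as $n$ grows. For labels that are constant on cells, the discrete and continuous distances agree. To see this, restrict a monotone function to a random translate of the grid.

### 4.4 Lower Bounds for Arbitrary Marginals

Under the uniform marginal, a band carries only about a $1/M$ fraction of the mass. Concentrating the marginal on one band at each level removes this loss.

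**Theorem 6.** *Fix $d\ge4$ and $C>0$. For every small enough $\epsilon$ there is a known marginal on $[0,1]^d$ under which both tasks require $\Omega(\epsilon^{-C})$ queries, even for deterministic labels.*

*Proof.* In Algorithm 1, set $s_1=s$ and put the zero function in every cube with $m>1$. Since $W_\tau$ is nondecreasing, $m=1$ attains the maximum in Lemma 4. The proofs of (2), (4) and $u_k=O(\theta^k)$ go through. The hidden bits now form an $N^{(1-\delta)k}$-hard scheme.

Let $Z_k$ be the integral of the pointwise maximum of $|\phi|$ over all level-$k$ instances $\phi$. Then $Z_k\le\frac\theta2Z_{k-1}+O(\theta^k)$, so $Z_k=O(\theta^k)$. The corresponding envelope $\bar\Phi$ of $\Phi$ also has integral $Z=O(\theta^k)$.

Take the marginal with density $\bar\Phi/Z$, and on its support generate labels from $\Phi/\bar\Phi$ as before. This divides the quantities in (5) by $Z$. By (4), the reductions work at an accuracy $\epsilon=\Omega((16N^\delta)^{-k})$. If $N^\delta\ge16$, the lower bound is $\Omega(\epsilon^{-(1-\delta)/(2\delta)})$, and $\delta$ is arbitrary. ∎

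## 5 Lipschitz Functions

Let $\mathcal F_L$ be the class of functions $[0,1]^d\to[0,1]$ that are $L$-Lipschitz in the $\ell_\infty$ norm. Labels now lie in $[0,1]$ and the loss is the absolute error, as in Backurs, Blum and Gupta (2020). Near a linear function of maximal slope, the Lipschitz condition becomes a monotonicity condition.

**Theorem 7.** *Fix $d\ge4$ and $\delta>0$. Under the uniform marginal, error estimation and local learning for $\mathcal F_{1/2}$ each require $\Omega(\epsilon^{-d/2+\delta})$ queries.*

*Proof.* Take $\mathcal K=\{v:v_1=\|v\|_\infty\}$ and $0<\gamma\le1$. Given Boolean labels $y$, define $y'(x)=(1+x_1-\gamma y(x))/2$, and let $\mathrm{opt}'$ be the optimal error of $\mathcal F_{1/2}$ on $y'$.

Clipping $g\in\mathcal F_{1/2}$ between $(1+x_1-\gamma)/2$ and $(1+x_1)/2$ keeps it in the class and does not increase its error. The result has the form $(1+x_1-\gamma f)/2$ with $0\le f\le1$. The Lipschitz condition along directions in $\mathcal K$ says that $f\in\mathcal M$, and the error is $\frac\gamma2\mathrm{err}(f)$.

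Conversely, up to a null set, an upset meets the cube in $\{x_1\ge b(x_2,\dots,x_d)\}$ for some $1$-Lipschitz function $b$. The function $\frac12(1+\mathrm{median}\{x_1-\gamma,\,b,\,x_1\})$ belongs to $\mathcal F_{1/2}$. The corresponding $f$ differs from the indicator of the upset on a set of measure at most $\gamma$. Therefore

$$\tfrac\gamma2\,\mathrm{opt}\le\mathrm{opt}'\le\tfrac\gamma2(\mathrm{opt}+\gamma).$$

Solving either task for $y'$ at accuracy $\gamma^2/2$ solves it for $y$ at accuracy $2\gamma$. Now apply Theorem 5. ∎

## 6 Conclusion

For monotone functions in any fixed dimension $d\ge4$, error estimation, local learning and learning all have label complexity $\epsilon^{-d\pm o(1)}$ under the uniform distribution. For $d=3$ the exponent of error estimation lies between $2$ and $3$. Our bands are then planar, and the layout fails. For Lipschitz functions under the uniform distribution, we do not expect the exponent $d/2$ to be tight. It would also be useful to know how large $\epsilon$ can be, as a function of $d$, before estimation becomes easier than learning.

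## Appendix A: Secret Sharing Decoded by Cuts

This appendix proves Lemma 3. It is convenient to allow negations at first.

An *energy* $E(a,x)$ has inputs $a_i\in[-1,1]$ and variables $x_v\in[-1,1]$, one of which is the *output* $b$. It is the sum of an affine function of $x$ and of terms $w|x_v\pm x_{v'}|$ and $w|x_v\pm a_i|$ with $w\ge0$. Let $\lambda_i$ be the total weight of the terms containing $a_i$, so that $E$ is $\lambda_i$-Lipschitz in $a_i$. The *load* is $\sum_i\lambda_i$.

The energy *forces* $s$ at $a$ if

$$E(a,x)\ge\min_{x'}E(a,x')+|b-s|\qquad\text{for all }x.$$

It *decodes* a scheme if it forces $s$ at every $a$ in the support of $\mu_s$. The next lemma lets us wire energies into circuits.

**Lemma 8.** *Consider a circuit of depth $T$ in which every gate has an energy of load at most $C$, where $C\ge1$. There is an energy of load at most $C^T$ that forces the circuit's output whenever every gate's energy forces that gate's correct value at its correct inputs.*

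*Proof.* Identify the inputs of each gate with the corresponding circuit inputs or output variables. Give the final gate weight $1$. Give any other gate $g$ the weight $\omega_g=\sum_{g'}\omega_{g'}\lambda_{g',g}$, where $\lambda_{g',g}$ is the load that $g'$ places on the output of $g$. Let $E=\sum_g\omega_gE_g$.

Write $b_g^*$ for the correct values and $E_g^*$ for the minima at the correct inputs. Then

$$E_g\ge E_g^*+|b_g-b_g^*|-\sum_{g'}\lambda_{g,g'}|b_{g'}-b_{g'}^*|.$$

In the weighted sum, every deviation cancels except that of the final gate. The value $\sum_g\omega_gE_g^*$ is attained, so $E$ forces the output. Its load is a sum over paths of products of the $\lambda$'s, which is at most $C^T$ by induction on the depth. ∎

For $a_i\in\{\pm1\}$ we have $\sum_{i=1}^3|b-a_i|=3-b\sum_ia_i$, so this energy forces the majority. Negations and constants are also available. By Lemma 8, the product of six signs is forced by an energy whose load is an absolute constant.

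The next lemma achieves any fixed privacy with a load that does not depend on the privacy.

**Lemma 9.** *For every integer $K\ge1$ there is a $K$-private scheme that is decoded by an energy of load $180$.*

*Proof.* We first allow a small probability of error and then remove it.

**The scheme.** Let $\nu_{+1}$ be uniform on $[-0.1,0.1]$. On the real trigonometric polynomials of degree at most $K$, evaluation at $\pi$ is represented in $L^2(\nu_{+1})$ by some such polynomial $g$. Let $\kappa=1/\max_{[-0.1,0.1]}|g|$ and

$$\nu_{-1}=(1-\kappa g)\,\nu_{+1}+\kappa\,\delta_\pi.$$

This is a probability measure with an atom at $\pi$. Its Fourier coefficients agree with those of $\nu_{+1}$ up to order $K$.

To share $s$, draw $\xi_1,\dots,\xi_m$ independently from $\nu_s$. For each $v=(u,l)\in\{0,1\}^m\times\{0,1,2,3\}$, set $\varphi_v=\langle\xi,u\rangle+l\pi/2$ and publish $D$ signs with mean $\cos\varphi_v$. All signs are independent given $\xi$.

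The expected product of at most $K$ shares is the expectation of a product of at most $K$ cosines. Expanding the cosines gives terms $\prod_j\mathbb E\,e^{ic_j\xi_j}$ with integers $|c_j|\le K$. These do not depend on $s$, so the scheme is $K$-private.

Let $\bar a_v$ be the average of the signs at $v$. Call an outcome *good* if $|\bar a_v-\cos\varphi_v|\le0.1$ for all $v$ and, when $s=-1$, some $\xi_j$ equals $\pi$. Taking $m$ and then $D$ large, a bad outcome has probability $\beta_s\le1/(6K)$.

**The decoder.** Write $v\sim v'$ if they have the same $l$ and their $u$'s differ in one coordinate. For variables $p_v,q_v,\zeta\in[0,1]$, consider

$$\Psi=\operatorname{avg}_v\Big[(\bar a_v-0.3)p_v+\bar a_vq_v-(p_v-\zeta)_+-\sum_{v'\sim v}(p_v-q_{v'})_+\Big]-0.0375\,\zeta.$$

Rescale the variables to $[-1,1]$, with output $b=2\zeta-1$. We have $t_+=(|t|+t)/2$. For a sign $a$ and $x=2p-1$, we also have $-ap=\frac12|x-a|-\frac12(1+a)$. So $-60\Psi$ is an energy of load $60$, up to a function of the shares alone.

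Fix a good outcome and fix $\zeta$. The coefficient $\bar a_v-0.3$ is less than $1$, so the maximum of $\Psi$ is attained with $p_v\le\zeta$ and $p_v\le q_{v'}$ for all $v'\sim v$. Let $S=\operatorname{avg}_v(\bar a_v)_+$.

*Case $s=+1$.* Neighbors satisfy $|\bar a_v-\bar a_{v'}|\le0.3$. The choice $q_v=1[\bar a_v\ge0]$ and $p_v=\zeta\,1[\bar a_v\ge0.3]$ is then feasible, and it maximizes every term. For each $u$, some $l$ has $\cos\varphi_v\ge0.7$, so $\operatorname{avg}_v(\bar a_v-0.3)_+\ge0.075$. Hence the maximum is $S+\alpha\zeta$ with $\alpha\ge0.0375$.

*Case $s=-1$.* Pair each $v$ with its neighbor $v'$ in a fixed direction $j$ with $\xi_j=\pi$. Then $\bar a_v+\bar a_{v'}\le0.2$, and so

$$(\bar a_v-0.3)p_v+\bar a_{v'}q_{v'}\le\bar a_{v'}(q_{v'}-p_v)\le(\bar a_{v'})_+.$$

Equality is possible with $p=0$. Hence the maximum is $S-0.0375\,\zeta$.

Since $60\cdot0.0375/2\ge1$, the energy forces $s$ in both cases.

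**Removing the error.** Take $3K$ copies. Choose a set $I\subseteq[3K]$ of size at most $K$ with probability

$$\sum_{I'\supseteq I,\ |I'|\le K}(-1)^{|I'\setminus I|}\beta_s^{|I'|}.$$

This is at least $\beta_s^{|I|}\big(1-\sum_{j\ge1}(3K\beta_s)^j\big)\ge0$. By Möbius inversion, any set of $i\le K$ indices is contained in $I$ with probability $\beta_s^i$. The case $i=0$ shows that the probabilities sum to one.

Given $I$, draw the copies independently, conditioned to be bad inside $I$ and good outside it. Any $K$ copies are then distributed as independent unconditioned copies. So the combined scheme is $K$-private.

With a new output $b$, use the energy $\frac1K\sum_r\big(E(a^r,x^r)+|b-b^r|\big)$, which has load $180$. Minimize the $r$-th summand over $x^r$. For a good copy the result is a constant plus $|b-s|$. For a bad copy it is a $1$-Lipschitz function of $b$. At least $2K$ copies are good and at most $K$ are bad, so this energy always forces $s$. ∎

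The scheme above has an enormous number of shares compared with its privacy. The next lemma repairs this by reusing secrets as one-time pads along an expander.

**Lemma 10.** *For every $\delta>0$ and arbitrarily large $N$, there is an $N^{1-\delta}$-private scheme with $N$ shares that is decoded by an energy of load at most $N^\delta$.*

*Proof.* Let the scheme of Lemma 9 have $B=B(K)$ shares. Put $\gamma=1/(10^4B)$ and $n=K^T$.

**The expander.** For each $(i,j)\in[n]\times[B]$, let $\Gamma(i,j)$ be a list of five independent uniform elements of $[n]$. Consider a set $F$ of $k\le\gamma n$ pairs. Each of its $5k$ draws repeats an earlier one with conditional probability at most $5k/n$. If there are fewer than $2k$ repeats, at least $k$ elements occur exactly once. The probability that some $F$ of size $k$ has $2k$ repeats is at most

$$(eBn/k)^k\,2^{5k}\,(5k/n)^{2k}=(800eBk/n)^k\le4^{-k}.$$

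These bounds sum to less than one. We can therefore fix $\Gamma$ so that, whenever $|F|\le\gamma n$, at least $|F|$ elements occur exactly once in the lists of $F$.

**The scheme.** Draw independent uniform keys $s_{t,i}\in\{\pm1\}$ for $0\le t\le T$ and $i\in[n]$, except that $s_{T,1}=s$. For $t\ge1$, independently share $s_{t,i}$ by Lemma 9, obtaining $a_{t,i,1},\dots,a_{t,i,B}$. Publish the keys $s_{0,i}$ and the products

$$a_{t,i,j}\prod_{l\in\Gamma(i,j)}s_{t-1,l}.$$

There are $N=n(1+TB)$ shares.

**Privacy.** Let $s$ be uniform. It suffices to show that $s$ times any product of at most $\gamma n$ published shares has mean zero. Let $F_t$ index the chosen shares at level $t$. Put $O_T=\{1\}$, and let $O_{t-1}$ be the set of elements that occur an odd number of times in the lists of $F_t$.

The product splits into independent factors, one for each key. For $t\ge1$, the factor of $(t,i)$ is

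$$s_{t,i}^{\,1[i\in O_t]}\prod_{j:(i,j)\in F_t}a_{t,i,j}.$$

If $i\in O_t$ and at most $K$ indices $j$ occur, this factor has mean zero by $K$-privacy. A nonzero mean thus requires $|O_{t-1}|\ge|F_t|\ge K|O_t|$ for all $t\ge1$. It also requires $F_0=O_0$. Then $|F_0|\ge K^T=n>\gamma n$, a contradiction.

**Decoding.** Given the keys at level $t-1$, products of six signs recover the $a_{t,i,j}$, and Lemma 9 recovers the keys at level $t$. This circuit has depth $2T$. By Lemma 8 its load is at most $C^{2T}$, where $C$ is an absolute constant. Choose $K$ with $C^2\le K^\delta$, so that the load is at most $N^\delta$. For all large $T$ we have $\gamma n\ge N^{1-\delta}$. ∎

**Proof of Lemma 3.** Take the scheme and energy of Lemma 10, and let $n_i=\lfloor N\lambda_i\rfloor+1$. Introduce new variables $a_i'\in[-1,1]$ and maximize

$$\sum_in_ia_ia_i'-N\,E(a',x)+\tau Nb$$

over $(a',x)$. We have $a_ia_i'=1-|a_i'-a_i|$ and $n_i\ge N\lambda_i$, so it is optimal to take $a'=a$. Since $E$ forces $s$ and $\tau b\le\tau s+|b-s|$, the maximum is

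$$\sum_in_i-N\min_xE(a,x)+\tau Ns.$$

The maxima for the two signs $\tau$ differ by $2Ns$. We may drop the constant term of $E$.

Now replace each variable $x$, including each $a_i'$, by two nodes with values $z_{x^+},z_{x^-}\in[0,1]$. In linear terms, substitute $z_{x^+}-z_{x^-}$ for $x$. Replace a term $|x-\sigma x'|$ by

$$|z_{x^+}-z_{x'^{\sigma}}|+|z_{x^-}-z_{x'^{-\sigma}}|.$$

By the triangle inequality, the new objective is at most the old one at $x=z_{x^+}-z_{x^-}$. Equality holds at $z_{x^\pm}=(1\pm x)/2$, so the maximum is unchanged. Rounding all nodes at a common uniform threshold preserves the objective in expectation, so the maximum is attained at a Boolean $z$.

Each $a_i$ now appears as $n_i$ copies of $a_i$ on one node and $n_i$ copies of $-a_i$ on another. These copies form the list $\ell$, and the remaining terms form $H_\tau$. Finally, $N'=2\sum_in_i$ lies between $2N$ and $4N^{1+\delta}$. ∎

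## Appendix B: Composition of Hardness

**Proof of Lemma 2.**

*Part 1.* The first $\lfloor K\rfloor$ answers have the same conditional laws for both secrets, so the simulator opens only after that many queries. Apply Markov's inequality. For the scheme with one share, open at the first query.

*Part 2.* Choose the special position in advance and open when it is queried. It suffices to consider a deterministic strategy. Suppose it queries $t$ distinct positions when it is never stopped. The opening probability is $t/M$, and the expected number of queries is at least $\sum_{i=1}^t(1-\frac{i-1}M)\ge t/2$.

*Part 3.* Run an independent inner simulator for each entry of the list. When one opens, obtain its secret by a query to the outer simulator. The answers have the correct law. Stop when the outer simulator opens.

Until a simulator opens, the rest of the system acts on it as a query strategy with independent randomness. Applying the definition to the outer simulator, and then to each inner one, gives

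$$\Pr[\text{the outer simulator opens}]\le\frac{\mathbb E[\text{number of inner openings}]}{q_1}\le\frac{\mathbb E[\text{number of queries}]}{q_1q_2}.$$

*Part 4.* Use the same coins for both secrets. The two runs agree unless the simulator opens, so it opens with probability at least $0.6-0.4=0.2$. ∎

## Appendix C: The Geometric Layout

**Proof of Lemma 4.** We construct $\psi$ from point masses and spread them out at the end. Use coordinates $(x,t)$, where $t$ is the height along $e$ and $x\in\ker h\cong\mathbb R^{d-1}$. After a translation, the unit cube contains a cylinder $\Omega\times[0,t_*]$, where $\Omega$ is an open ball. Let $\sigma=1/(C_0M)$.

**Cubes.** There is a constant $c$ such that the cube of side $\sigma$ centered at $(x,t-c\sigma)$ lies strictly between $(x,t-2c\sigma)$ and $(x,t)$. There is also a constant $c'$ such that a point $(x',t)$ above any point of this cube has $|x'-x|\le c'\sigma$. Both constants depend only on $\mathcal K$.

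For $C_0$ large, $\Omega$ contains $M^{d-1}$ disjoint closed balls $B_j$ of radius $c'\sigma$ with centers $x_j$, and $6c\sigma(M+1)\le t_*$. Band $m$ is built on the hyperplane at height $t_m=6c\sigma m$. Center $Q_{m,j}$ at $(x_j,t_m-c\sigma)$, and call $(x_j,t_m)$ a *terminal* of the node $v(j)$. Different cubes in one band have no comparable points, since otherwise some $B_j$ would contain the center of another ball.

**Junctions.** For every pair $\{v,v'\}\subseteq V$, choose one more small closed ball in the hyperplane, disjoint from all the others. Put a terminal of $v$ and a terminal of $v'$ in it. Choose a *link*, meaning a point strictly above both terminals. If these three points are close enough to the center, the link is above no point of the hyperplane outside the ball, and above no point of a cube in the band.

**Nets.** For each node $v$, join its terminals by a connected union of polygonal paths in $\Omega$, called its *net*. We require that the nets be disjoint, and that each meet only balls in which it has a terminal. They can be drawn one at a time. Indeed, since $d-1\ge3$, the set $\Omega$ stays open and connected after we remove finitely many disjoint closed balls, segments and points.

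Choose finitely many points on each net, including its terminals, and join them into a connected graph with short edges. Put a link strictly above the two ends of each edge. With short enough edges, each link can be placed so close to its net that it is above no point of another node's net or cubes in this band. Keep all links of band $m$ below height $t_m+c\sigma$.

**Sheets.** For $0\le m\le M$, let $\Sigma_m$ be a finite set at height $t_m+3c\sigma$ that contains the projections along $e$ of all chosen points and links in the adjacent bands. Every chosen point, link and cube of band $m$ is then strictly above a point of $\Sigma_{m-1}$ and strictly below a point of $\Sigma_m$. Add points to each sheet and connect it by short edges, with links below height $t_m+4c\sigma$.

**Masses.** A link of weight $w$ places mass $+w$ at each of its ends $x,x'$ and mass $-2w$ at the link. Its contribution to an upset $A$ is at most $-w|1_A(x)-1_A(x')|$. Equality holds if the link belongs to $A$ only when one of its ends does.

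Give the junction $\{v,v'\}$ the weight $w_{vv'}$ from $H$. Give all net and sheet links the weight $w_*=M(Pu+2\|H\|)$. For each band $m$, put mass $r_v$ at one chosen point of the net of $v$, and mass $-\sum_vr_v$ at one point of $\Sigma_{m-1}$. The total mass is zero.

**Upper bound on the value.** The right side of the claimed identity is nonnegative, as $z=0$ shows. If an upset $A$ contains some but not all chosen points of a net or sheet, it loses at least $w_*$ there. The cubes and the masses not associated with links contribute at most $w_*$. So the value of $A$ is at most zero.

Otherwise, each sheet is entirely inside or outside $A$, and the sheets inside $A$ are the highest ones. Consider band $m$.

- If $\Sigma_m$ is outside $A$, then so are band $m$ and $\Sigma_{m-1}$, and they contribute nothing.
- If $\Sigma_{m-1}$ is inside $A$, then so is band $m$. It contributes $\sum_vr_v$, which cancels the mass placed on $\Sigma_{m-1}$.

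At most one band remains. Let $z_v$ indicate whether the chosen points of the net of $v$ in that band lie in $A$. A cube whose terminal is outside $A$ is disjoint from $A$. So the band contributes at most $\sum_j\mathrm{val}(\phi_{m,j})z_{v(j)}+H(z)$. The sheet links contribute at most zero.

**Lower bound on the value.** Fix $m$ and $z$, and take nearly optimal upsets $A_j$ for the functions $\phi_{m,j}$. Let $A$ be the upset generated by:

- all points of height at least $t_m+2c\sigma$;
- the chosen points of the nets in band $m$ with $z_v=1$;
- the sets $A_j\cap Q_{m,j}$ with $z_{v(j)}=1$.

By the separation properties above, $A$ meets each selected cube in exactly $A_j\cap Q_{m,j}$. It misses the other cubes and nets of band $m$, and it contains a link of that band exactly when it contains one of its ends. Higher bands cancel against their sheets, and lower bands are missed. So the value of $A$ can be made arbitrarily close to $\sum_j\mathrm{val}(\phi_{m,j})z_{v(j)}+H(z)$.

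**Spreading the masses.** We used finitely many relations between compact sets. Each says that one set is strictly above another, that no point of one is above a point of another, or that a height inequality is strict. All of them persist when the chosen points and links move slightly.

Spread each point mass uniformly over a small cube around it, and let $\psi$ be the resulting density. The lower bound holds with these small cubes as generators. For the upper bound, choose a uniform point in each small cube, apply the argument to these points, and take expectations. The size of the small cubes depends only on the layout, and not on $H$ or $u$. Hence $\|\psi\|_\infty\le C_1(u+\|H\|)$. ∎
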